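\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,dsfont,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\VV}{\mathbb V}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\dd}{\,\mathrm d}

\title{A Donsker--Varadhan theorem for quantum Markov semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

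\begin{document}
\maketitle

\begin{abstract}
We prove a Donsker--Varadhan theorem for a single finite dimensional open quantum system. A von Neumann meter, prepared in a unitarily invariant bump function, integrates all the observables of the system in time and returns an empirical state. For every Lindbladian that is not purely Hamiltonian, this empirical state satisfies a full large deviation principle with an explicit, generally non-convex, rate function. For primitive KMS symmetric semigroups with a faithful initial state, the rate function becomes the non-commutative Dirichlet form on the event that the meter supplies no extensive work. This holds for sets invariant under the modular flow, and for all Borel sets under GNS symmetry. The quantum logarithmic Sobolev inequality for such a semigroup is then equivalent to a comparison between this rate and the quantum Sanov exponent, which answers a question of Benoist, H\"anggli and Rouz\'e.
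\end{abstract}

\section{Introduction}

An unknown equilibrium distribution $\pi$ on a finite set can be learnt in two ways. One may draw $N$ independent samples and form their histogram. By Sanov's theorem, the histogram is close to a wrong distribution $\nu$ with probability roughly $e^{-ND(\nu\|\pi)}$, where $D$ is the relative entropy. One may also watch a single irreducible Markov process $(X_s)$ with generator $L$ and invariant measure $\pi$, and record its occupation time $\frac1t\int_0^t\delta_{X_s}\dd s$. Donsker and Varadhan \cite{DV} showed that the latter is close to $\nu$ with probability roughly $e^{-tI(\nu)}$, where
\begin{equation}\label{eq:DV}
I(\nu)=\sup_{u>0}\Big\{-\sum_i\nu(i)\frac{(Lu)(i)}{u(i)}\Big\}.
\end{equation}
For a reversible process, $I(\nu)$ is the Dirichlet form of $\sqrt{\mathrm d\nu/\mathrm d\pi}$. The logarithmic Sobolev inequality $\alpha D(\cdot\|\pi)\le I$ therefore has a statistical meaning: watching the process for a time $t$ is worth at least $\alpha t$ independent samples.

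\paragraph{Quantum setup}
Let $t\mapsto e^{t\cL}$ be a quantum Markov semigroup on a finite dimensional Hilbert space $\cH$, and suppose for the moment that it is primitive with invariant state $\sigma$. Its Dirichlet form $\cE_\cL$ defines a functional on states, and the quantum logarithmic Sobolev inequality \cite{OZ} reads
\begin{equation}\label{eq:LSI}
\alpha\,D(\rho\|\sigma)\le I_\cL(\rho):=\cE_\cL\big(\sigma^{-1/4}\sqrt\rho\,\sigma^{-1/4}\big)\qquad\text{for all states }\rho .
\end{equation}
The relative entropy on the left is the exponent of the quantum Sanov theorem \cite{Sanov}. Benoist, H\"anggli and Rouz\'e \cite{BHR} found that $\cE_\cL$ also governs the deviations of homodyne and photon counting signals. There it appears inside an infimum, together with a Gaussian or Poissonian term due to the noise of the signal. They did not treat an analogue of the occupation time, and they left open the statistical interpretation of \eqref{eq:LSI}. Other deviation results for quantum Markov dynamics concern output signals \cite{JPW,vHG,GGG} or the conditioned pure state of a chosen unravelling \cite{CJG}. To our knowledge, $I_\cL$ itself has not been identified as the rate function of an estimator of the state.

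Our estimator is a direct quantization of the occupation time. Let $(A_a)$ be an orthonormal basis of the observables. We attach to each $A_a$ a pointer with position $Q_a$ and momentum $P_a$, and add the coupling $\sum_aA_a\otimes P_a$ to the Hamiltonian. The velocity of $Q_a$ is then $A_a$. The positions commute, so they can all be read at the final time $t$, which gives the random matrix
\[
R_t=\frac1t\sum_aQ_aA_a .
\]
We call it the \emph{empirical state}. Initially the meter is in a smooth, non-negative, unitarily invariant wave function supported in a ball of radius $r_t$, with $1\le r_t=o(t)$.

Meters of this kind are well known. Nazarov and Kindermann \cite{NK} used them to define the statistics of time integrated observables, and gave a formal saddle point expression for the associated quasi-probability. Zhang and Gong \cite{ZG}, building on protective measurements \cite{AV}, showed that a weakly coupled pointer reads a stationary expectation without collapsing the state. Accordingly, if $\sqrt t\ll r_t\ll t$, then $R_t\to\sigma$, while the joint state of the system and its whole output field is asymptotically undisturbed (Proposition~\ref{prop:gentle}). Our subject is the large deviations of $R_t$.

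\paragraph{Summary of main results}
Theorem~\ref{thm:main} states that, for every Lindbladian not of the form $i[H,\cdot]$ and every initial state, $R_t$ satisfies a full large deviation principle with rate function
\begin{equation}\label{eq:J}
J_\cL(\rho):=\sup\big\{-\tr[\rho\,u^{-1}\cL(u)]\ :\ u>0\text{ is a function of }\rho\big\}.
\end{equation}
Neither primitivity nor detailed balance is needed. Formula \eqref{eq:J} is a non-commutative form of \eqref{eq:DV}. When the jump operators are self-adjoint, it is a sum of Wigner--Yanase skew informations.

In general $J_\cL$ differs from $I_\cL$, because a quantum meter can, on rare events, drive the system it measures. The work $W$ that it supplies is an observable of the meter, and it is typically $o(t)$. Theorem~\ref{thm:KMS} shows that the Dirichlet form is exactly the cost of a deviation that occurs without work. If $\cL$ is primitive and KMS symmetric, the initial state is faithful and $0\le w_t=o(t)$, then
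\[
\PP(W\le w_t,\ R_t\in B)\asymp\exp\Big(-t\inf_{\rho\in B}I_\cL(\rho)\Big)
\]
in the sense of large deviations, for all Borel sets $B$ invariant under the modular flow of $\sigma$. Under GNS symmetry $B$ can be any Borel set. For primitive KMS symmetric semigroups, we deduce that \eqref{eq:LSI} holds if and only if this test, run on one system for a time $t$, always has an error exponent at least as good as the best collective test on $\alpha t$ independent copies (Corollary~\ref{cor:LSI}).

The function $J_\cL$ need not be convex, so Theorem~\ref{thm:main} is out of reach of the G\"artner--Ellis theorem. Complex translations of the momentum, used in \cite{CJWW} for translation invariant lattice dynamics, give only a convex upper bound. We combine them with complex \emph{rotations} of the meter. The key fact is that the amplitude at a position $x$ is unchanged by the complex rotations that commute with $x$. Tilting by a complexified group is familiar from state estimation with independent copies \cite{Keyl,BCV}; here it implements a quantum Doob transform \cite{GL} of the dynamics.

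\paragraph{Layout of the paper}
Section~\ref{sec:prelim} defines the meter and establishes its two symmetries. Section~\ref{sec:LDP} states Theorem~\ref{thm:main} and derives Theorem~\ref{thm:KMS} from it. Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}. Section~\ref{sec:LSI} treats functional inequalities and Section~\ref{sec:ex} gives examples. Auxiliary estimates are proved in the appendices.

\section{Notations and preliminaries}\label{sec:prelim}

Let $\cH=\CC^d$ with $d\ge2$, and let $\cD$ be its set of density matrices. We write $\VV$ for the space of self-adjoint matrices, which is Euclidean of dimension $n=d^2$ for the product $\tr[xy]$. The orthonormal basis $(A_a)$ identifies $\VV$ with $\RR^n$ and $\cB(\cH)$ with $\CC^n$. The Hilbert--Schmidt and operator norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and $B(x,\delta)$ is the open ball in $\VV$. For scalar or operator valued functions on $\VV$ we set
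\[
\|f\|^2=\int\|f(x)\|_2^2\dd x,\qquad \hat f(p)=(2\pi)^{-n/2}\int e^{-i\tr[px]}f(x)\dd x .
\]
Constants $C$ may change from line to line and never depend on $t$. We write $a_t\ge e^{-o(t)}$ when $\liminf_t\frac1t\ln a_t\ge0$.

\subsection{Completely positive semigroups and their dilations}

By a \emph{generator} we mean a map
\[
\cL(X)=\sum_{j=1}^kL_j^*XL_j+G^*X+XG ,
\]
given together with the matrices $(G,\mathbf L)$. Its dual for the trace is $\cL^*$. It is a \emph{Lindbladian} if $\cL(\id)=0$, that is, if $G=-iH-\frac12\sum_jL_j^*L_j$ with $H\in\VV$. We call it \emph{non-trivial} if some $L_j$ is not a multiple of $\id$. Every Lindbladian that is not of the form $i[H,\cdot]$ is non-trivial. For $g$ invertible and $p\in\VV$, we define three new generators:
\begin{align*}
\cL^g&:\ (gGg^{-1},\,g\mathbf Lg^{-1}), & \cL^g(X)&=(g^{-1})^*\cL(g^*Xg)g^{-1},\\
\cL_p&:\ (G-ip,\,\mathbf L), & \cL_p(X)&=\cL(X)+i[p,X],\\
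\cL^\circ&:\ (G-\tfrac12\cL(\id),\,\mathbf L), & \cL^\circ(X)&=\cL(X)-\tfrac12\{\cL(\id),X\}.
\end{align*}
The last one is always a Lindbladian.

Let $\Gamma=\bigoplus_{m\ge0}L^2(\{0<t_1<\dots<t_m\}\times\{1,\dots,k\}^m)$ be the Fock space of the environment. For $p\in\cB(\cH)$, define $\Xi^\cL_t(p):\cH\to\cH\otimes\Gamma$ by its components
\[
\one_{t_m\le t}\ e^{(t-t_m)(G-ip)}L_{j_m}e^{(t_m-t_{m-1})(G-ip)}\cdots L_{j_1}e^{t_1(G-ip)} .
\]
This is an entire function of $p$. We drop the superscript when no confusion can arise, and write $X$ for $X\otimes\id_\Gamma$. The Dyson expansion gives
\begin{equation}\label{eq:Dyson}
\Xi_t(q)^*X\,\Xi_t(p)=e^{t\cL_{q,p}}(X),\qquad \cL_{q,p}(X):=\cL(X)+iq^*X-iXp .
\end{equation}
Since $e^{t\cL_{p,p}}$ is positive and $\cL_{p,p}(\id)=\cL(\id)+2\operatorname{Im}p$, Gr\"onwall's lemma yields
\begin{equation}\label{eq:growth}
\|\Xi_t(p)\|_\infty^2\le\exp\big(t\,\lambda_{\max}(\cL(\id)+2\operatorname{Im}p)\big).
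\end{equation}
If $\cL$ is a Lindbladian and $p\in\VV$, then $\Xi_t(p)$ is an isometry. It is the Hudson--Parthasarathy dilation \cite{HP} with Hamiltonian $H+p$, applied to the vacuum.

\subsection{Dirichlet form and detailed balance}

A Lindbladian has a unique invariant state $\sigma$ if and only if $\ker\cL=\CC\,\id$. It is \emph{primitive} if moreover $\sigma$ is faithful. A primitive Lindbladian is non-trivial, as $d\ge2$. Its Dirichlet form is
\[
\cE_\cL(X)=-\operatorname{Re}\langle X,\cL(X)\rangle_\sigma,\qquad\langle X,Y\rangle_\sigma=\tr[\sigma^{1/2}X^*\sigma^{1/2}Y].
\]
The functional in \eqref{eq:LSI} can be written as
\begin{equation}\label{eq:I}
I_\cL(\rho)=-\tr[\sqrt\rho\,\cK(\sqrt\rho)],\qquad\cK:=\cL^{\sigma^{-1/4}} .
\end{equation}
It is continuous on $\cD$, and we set $I_\cL=+\infty$ on $\VV\setminus\cD$.

The Lindbladian is \emph{KMS symmetric} if it is self-adjoint for $\langle\cdot,\cdot\rangle_\sigma$. Equivalently, $\tr[X\cK(Y)]=\tr[\cK(X)Y]$ for all $X,Y$. It is \emph{GNS symmetric} if it is self-adjoint for $\tr[\sigma X^*Y]$. GNS symmetry implies both KMS symmetry and commutation with the modular flow $x\mapsto\sigma^{is}x\sigma^{-is}$ \cite[Section 2]{CM}. A subset of $\VV$ is called \emph{invariant} if this flow preserves it.

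\subsection{The meter}

The Hilbert space of the meter is $L^2(\VV)$. The coupling $\sum_aA_a\otimes P_a$ conserves momentum, and at momentum $p\in\VV$ it adds $p$ to the Hamiltonian of the system. If the meter starts in $f\in C_c^\infty(\VV)$, the joint amplitude at time $t$ and position $x$ is thus
\[
\Psi_t^\cL[f](x):=(2\pi)^{-n/2}\int_\VV e^{i\tr[px]}\hat f(p)\,\Xi^\cL_t(p)\dd p .
\]
We use this definition for all generators.

\medskip\noindent\textbf{Standing assumption.} We fix a smooth function $\phi\ge0$ on $\VV$, supported in the unit ball, with $\|\phi\|=1$ and $\phi(UxU^*)=\phi(x)$ for all unitaries $U$. We also fix radii $1\le r_t=o(t)$. In the experiment of duration $t$, the meter starts in $\phi_t(x)=r_t^{-n/2}\phi(x/r_t)$.
\medskip

Write $\Psi_t=\Psi_t^\cL=\Psi_t^\cL[\phi_t]$. For an initial state $\rho_0\in\cD$ and a Borel set $B\subset\VV$, put
\begin{equation}\label{eq:mu}
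\mu_t(B):=\int_{tB}\|\Psi_t(x)\rho_0^{1/2}\|_2^2\dd x .
\end{equation}
For a Lindbladian, this is the law of the empirical state: $\mu_t(B)=\PP_{\rho_0}(R_t\in B)$.

The next two lemmas describe the effect of complex translations and complex rotations of the momentum.

\begin{lemma}\label{lem:tilt}
For $V\in\VV$ let $e_V(x)=e^{\tr[Vx]/2}$. Then
\begin{equation}\label{eq:tilt}
e_V\,\Psi_t^{(G,\mathbf L)}[f]=\Psi_t^{(G+V/2,\,\mathbf L)}[e_Vf].
\end{equation}
Moreover, $\Psi_t$ is supported in $t\cD+\cl B(0,r_t)$, and
\begin{equation}\label{eq:weighted}
\int e^{-\tr[\cL(\id)x]}\,\|\Psi_t(x)\|_2^2\dd x\le d\,e^{r_t\|\cL(\id)\|_2}.
\end{equation}
\end{lemma}

\begin{proof}
Shift the contour from $p$ to $p+iV/2$. This is allowed by \eqref{eq:growth} and the rapid decay of $\hat f$ in strips, and it gives \eqref{eq:tilt}. By Plancherel's theorem and \eqref{eq:growth},
\[
\|e_V\Psi_t\|^2\le d\exp\big(r_t\|V\|_2+t\lambda_{\max}(\cL(\id)+V)\big).
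\]
The choice $V=-\cL(\id)$ gives \eqref{eq:weighted}. Replacing $V$ by $sV$ and letting $s\to\infty$ shows that $\Psi_t(x)=0$ when $\tr[Vx]>t\lambda_{\max}(V)+r_t\|V\|_2$. The right-hand side is the support function of the compact convex set $t\cD+\cl B(0,r_t)$.
\end{proof}

\begin{lemma}\label{lem:rot}
For invertible $g$, let $F_x(g):=g^{-1}\Psi_t^{\cL^g}(x)\,g$. This function is holomorphic in $g$, both for fixed $x$ and with values in $L^2$, and $F_x(\id)=\Psi_t(x)$. Moreover,
\begin{align}
F_x(Ug)&=F_{U^*xU}(g)&&\text{for $U$ unitary},\label{eq:cov}\\
F_x(e^\xi g)&=F_x(g)&&\text{for $\xi\in\VV$ with }[\xi,x]=0 .\label{eq:stab}
\end{align}
\end{lemma}

\begin{proof}
From the components, $g^{-1}\Xi_t^{\cL^g}(p)g=\Xi_t^\cL(g^{-1}pg)$. Hence
\[
F_x(g)=(2\pi)^{-n/2}\int_\VV e^{i\tr[px]}\hat\phi_t(p)\,\Xi^\cL_t(g^{-1}pg)\dd p .
\]
By \eqref{eq:growth} for $\cL^g$, the last factor is bounded uniformly in $p\in\VV$ and locally uniformly in $g$. This proves holomorphy. The substitution $p\to UpU^*$ and the invariance of $\hat\phi_t$ give \eqref{eq:cov}. If $[\xi,x]=0$, then by \eqref{eq:cov} the entire function $z\mapsto F_x(e^{z\xi}g)$ is constant on the imaginary axis, hence constant.
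\end{proof}

Given a faithful state $\sigma$, define a self-adjoint operator $W$ on $L^2(\VV)$ by
\[
(e^{isW}f)(x)=f(\sigma^{-is}x\sigma^{is}).
\]
The coupling commutes with $\sigma^{is}\otimes e^{isW}$, so it conserves $-\ln\sigma-W$. Also, $W\phi_t=0$. If $\sigma$ is a Gibbs state, the final value of $W$ is therefore the \emph{work} supplied by the meter, in units of the temperature. We may first measure the projection $\one_A(W)$, for a Borel set $A\subset\RR$, and then the position. This gives
\[
\PP_{\rho_0}(W\in A,\ R_t\in B):=\big\|\one_{tB}\,\one_A(W)\,\Psi_t\,\rho_0^{1/2}\big\|^2 .
\]
If $B$ is invariant, the two projections commute and their order is irrelevant. If $\sigma=\id/d$, then $W=0$.

The typical behaviour of the meter is described by the following proposition, proved in Appendix~\ref{app:erg}. Items (a) and (b) are versions of the observation of \cite{ZG}.

\begin{proposition}\label{prop:gentle}
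Let $\cL$ be a Lindbladian with a unique invariant state $\sigma'$, and let $W$ be defined from any faithful state $\sigma$.
\begin{itemize}
\item[(a)] If $r_t\to\infty$, then $R_t\to\sigma'$ in mean square.
\item[(b)] $\|\Psi_t-\phi_t(\cdot-t\sigma')\,\Xi_t(0)\|^2\le C(1/r_t+t/r_t^2)$.
\item[(c)] $\|W\Psi_t\|\le C(1+t/r_t)$.
\end{itemize}
\end{proposition}

For example, if $r_t=t^{2/3}$, then the estimator is consistent, the disturbance vanishes in norm, and $W\le\sqrt t$ with probability tending to one.

\section{Large deviations of the empirical state}\label{sec:LDP}

\subsection{The main theorem}

For any generator, define $J_\cL$ on $\cD$ by \eqref{eq:J}, and set $J_\cL=+\infty$ on $\VV\setminus\cD$. Explicitly, if $\rho=\sum_\alpha\lambda_\alpha\Pi_\alpha$ with distinct eigenvalues $\lambda_\alpha$, the supremum runs over $u=\sum_\alpha u_\alpha\Pi_\alpha$ with $u_\alpha>0$. Every such $u$ equals $e^{2\xi(\rho)}$ for a real polynomial $\xi$. Thus $J_\cL$ is a supremum of continuous functions on $\cD$, and its level sets are compact.

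\begin{theorem}\label{thm:main}
Let $\cL$ be a non-trivial generator, for instance any Lindbladian not of the form $i[H,\cdot]$. Under the standing assumption, for every $\rho_0\in\cD$ and every Borel set $B\subset\VV$,
\[
-\inf_{\Int B}J_\cL\le\liminf_{t\to\infty}\frac1t\ln\mu_t(B)\le\limsup_{t\to\infty}\frac1t\ln\mu_t(B)\le-\inf_{\cl B}J_\cL .
\]
\end{theorem}

The proof is given in Section~\ref{sec:proof}. The rate function does not depend on $\phi$, $r_t$ or $\rho_0$. We allow $\cL(\id)\ne0$ because we shall apply the theorem to the generator $\cK$ of \eqref{eq:I}, together with the following lemma.

\begin{lemma}\label{lem:sym}
For every generator and every $\rho\in\cD$, we have $J_\cL(\rho)\ge-\tr[\sqrt\rho\,\cL(\sqrt\rho)]$. Equality holds if $\tr[X\cL(Y)]=\tr[\cL(X)Y]$ for all $X,Y$.
\end{lemma}

\begin{proof}
Let $M_{\alpha\beta}=\tr[\Pi_\alpha\cL(\Pi_\beta)]$, so that $\tr[\rho u^{-1}\cL(u)]=\sum_{\alpha,\beta}M_{\alpha\beta}\lambda_\alpha u_\beta/u_\alpha$. The inequality follows by taking $u_\alpha=\sqrt{\lambda_\alpha+\epsilon}$ and $\epsilon\to0$. For $\alpha\ne\beta$ we have $M_{\alpha\beta}=\sum_j\|\Pi_\beta L_j\Pi_\alpha\|_2^2\ge0$. If $M$ is symmetric, the converse therefore follows from $\lambda_\alpha u_\beta/u_\alpha+\lambda_\beta u_\alpha/u_\beta\ge2\sqrt{\lambda_\alpha\lambda_\beta}$.
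\end{proof}

\subsection{Reversible semigroups: the Dirichlet form as a rate function}

\begin{theorem}\label{thm:KMS}
Let $\cL$ be a primitive Lindbladian, let $W$ be defined from its invariant state $\sigma$, and let $0\le w_t=o(t)$. Let $B\subset\VV$ be an invariant Borel set. Under the standing assumption, the following hold.
\begin{itemize}
\item[(i)] For every $\rho_0\in\cD$,
\[
\limsup_{t\to\infty}\frac1t\ln\PP_{\rho_0}(W\le w_t,\ R_t\in B)\le-\inf_{\cl B}I_\cL .
\]
\item[(ii)] If $\cL$ is KMS symmetric and $\rho_0$ is faithful,
\[
\liminf_{t\to\infty}\frac1t\ln\PP_{\rho_0}(W\le w_t,\ R_t\in B)\ge-\inf_{\Int B}I_\cL .
\]
\item[(iii)] If $\cL$ is GNS symmetric, then (i) and (ii) hold without assuming that $B$ is invariant.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:cov}, $e^{isW}\Psi_t=F_\bullet(\sigma^{is})$. The right-hand side extends to an entire $L^2$-valued function of $s$. Hence $\Psi_t$ lies in the domain of every $e^{zW}$, and
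\begin{equation}\label{eq:eW}
e^{zW}\Psi_t=F_\bullet(\sigma^z)=\sigma^{-z}\,\Psi_t^{\cL^{\sigma^z}}\sigma^z,\qquad z\in\CC .
\end{equation}
All the generators $\cL^{\sigma^z}$ are non-trivial, and the fixed invertible factors $\sigma^{\pm z}$ do not affect exponential rates.

\emph{(i)} Since $\one_{tB}$ commutes with $W$,
\[
\PP_{\rho_0}(W\le w_t,\ R_t\in B)\le e^{w_t/2}\|\one_{tB}e^{-W/4}\Psi_t\|^2\le Ce^{w_t/2}\|\one_{tB}\Psi_t^\cK\|^2 .
\]
Now apply Theorem~\ref{thm:main} to $\cK$ with the initial state $\id/d$, and use $J_\cK\ge I_\cL$ from Lemma~\ref{lem:sym}.

\emph{(ii)} The probabilities are positive linear functions of $\rho_0$, and $\rho_0\ge c\sigma$ for some $c>0$. So we may take $\rho_0=\sigma$. Fix $\rho\in\cD\cap\Int B$, and let $O$ be the open $\delta$-neighbourhood of its modular orbit. The set $O$ is invariant, and $O\subset B$ for small $\delta$. Because $\cD$ is convex, each point of $\cD\cap\cl O$ is a limit of points of $\cD\cap O$: move it towards a nearest point of the closed orbit. Therefore
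\[
a:=\inf_OI_\cL=\inf_{\cl O}I_\cL\le I_\cL(\rho).
\]
Define an amplitude $\Phi_t$ and a finite measure $m_t$ on $\RR$ by
\[
\Phi_t:=e^{-W/4}\Psi_t\sigma^{1/2}=\sigma^{1/4}\Psi_t^\cK\sigma^{1/4},\qquad m_t(A):=\|\one_{tO}\one_A(W)\Phi_t\|^2 .
\]
Then
\begin{equation}\label{eq:Pm}
\PP_\sigma(W\in A,\ R_t\in O)=\int_Ae^{w/2}\,m_t(\mathrm dw).
\end{equation}
We establish three properties of $m_t$.

\emph{Mass.} By KMS symmetry and Lemma~\ref{lem:sym}, $J_\cK=I_\cL$. Theorem~\ref{thm:main} thus gives $m_t(\RR)\ge e^{-ta-o(t)}$.

\emph{Concentration.} For $\tau\in[-1,1]$ let $\cK^{(\tau)}=\cL^{\sigma^{\tau-1/4}}$. By Lemma~\ref{lem:sym}, for $y\in\cD$,
\[
J_{\cK^{(\tau)}}(y)\ge-\tr\big[\sigma^{-\tau}\sqrt y\,\sigma^{-\tau}\,\cK(\sigma^\tau\sqrt y\,\sigma^\tau)\big].
\]
The right-hand side is smooth in $\tau$, and it is even by KMS symmetry. Hence it is at least $I_\cL(y)-C\tau^2$, uniformly in $y$. By \eqref{eq:eW} and Theorem~\ref{thm:main},
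\[
\limsup_{t\to\infty}\frac1t\ln\int e^{2\tau w}m_t(\mathrm dw)\le-a+C\tau^2 .
\]
For small $\epsilon>0$, Markov's inequality with $\tau=\pm\epsilon/C$ gives $m_t(|w|>\epsilon t)\le e^{-t(a+\epsilon^2/C)+o(t)}$. Consequently $m_t([-\epsilon t,\epsilon t])\ge e^{-ta-o(t)}$.

\emph{Symmetry.} By \eqref{eq:Dyson}, the reduced density operator $\omega$ of the meter in $\Phi_t$ has the momentum kernel
\[
\omega(p,q)=\hat\phi_t(p)\overline{\hat\phi_t(q)}\,\tr\big[\sigma^{1/2}e^{t\cK_{q,p}}(\sigma^{1/2})\big].
\]
The transpose of $\cK_{q,p}$ for the bilinear form $\tr[XY]$ is $\cK_{-p,-q}$, and $\phi_t$ is real. Thus $\omega(p,q)=\omega(-q,-p)$, which means that $\omega$ commutes with complex conjugation in position space. This conjugation commutes with $\one_{tO}$ and sends $W$ to $-W$. So $m_t$ is an even measure. In view of \eqref{eq:Pm}, this is a fluctuation relation of the type found by Crooks \cite{Crooks}.

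Since $w_t\ge0$, these three properties and \eqref{eq:Pm} give
\[
\PP_\sigma(W\le w_t,\ R_t\in B)\ge e^{-\epsilon t/2}m_t([-\epsilon t,0])\ge\tfrac12e^{-\epsilon t/2}m_t([-\epsilon t,\epsilon t])\ge e^{-t(I_\cL(\rho)+\epsilon/2)-o(t)}.
\]
It remains to let $\epsilon\to0$ and to optimize over $\rho$.

\emph{(iii)} Now $\cL$ commutes with the modular flow, so $I_\cL$ is invariant under conjugation by the compact group $\mathbb T=\cl\{\sigma^{is}:s\in\RR\}$. The upper bound follows by applying (i) to the closed invariant set $\bigcup_{U\in\mathbb T}U(\cl B)U^*$.

For the lower bound, take again $\rho_0=\sigma$. The state of the meter has the momentum kernel $\hat\phi_t(p)\overline{\hat\phi_t(q)}\tr[\sigma e^{t\cL_{q,p}}(\id)]$, which is unchanged when the flow acts on both $p$ and $q$. Hence the measure $\PP_\sigma(W\le w_t,\,R_t\in\cdot\,)$ is invariant under the flow. Let $\rho\in\cD$ with $B(\rho,2\delta)\subset B$. The set $O$ above is covered by finitely many images of $B(\rho,2\delta)$ under the flow, and they all have the same measure. Applying (ii) to $O$ ends the proof.
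\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The upper bound follows from the two symmetries of the meter (Section~\ref{sec:upper}). For the lower bound, we construct a perturbed semigroup for which the target state is typical (Section~\ref{sec:perturbed}), and then transfer this information to the original amplitude (Section~\ref{sec:lower}).

\subsection{The upper bound}\label{sec:upper}

\begin{lemma}\label{lem:local}
Let $\rho\in\cD$ and let $g_0$ be invertible. There is $C$ such that, for all small $\delta>0$,
\[
\limsup_{t\to\infty}\frac1t\ln\int_{tB(\rho,\delta)}\ \sup_{\|g-g_0\|_2\le\delta}\|F_x(g)\|_2^2\dd x\le\tr[\rho\,\cL^{g_0}(\id)]+C\delta .
\]
\end{lemma}

\begin{proof}
The function $g\mapsto\|F_x(g)\|_2^2$ is subharmonic. The supremum is therefore at most a constant, depending on $\delta$, times $\int_{\|g-g_0\|_2\le2\delta}\|F_x(g)\|_2^2\dd g$. For $g$ in this ball, \eqref{eq:weighted} applied to $\cL^g$ gives
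\[
\int_{tB(\rho,\delta)}\|F_x(g)\|_2^2\dd x\le Ce^{Cr_t}\exp\Big(t\sup_{y\in B(\rho,\delta)}\tr[y\,\cL^g(\id)]\Big).
\]
We conclude by Fubini's theorem, since $(y,g)\mapsto\tr[y\cL^g(\id)]$ is locally Lipschitz and $r_t=o(t)$.
\end{proof}

Let $\rho\in\cD$ and $u=e^{2\xi(\rho)}$, with $\xi$ a real polynomial. Put $g(y)=e^{\xi(y)}$ for $y\in\VV$, and $g_0=g(\rho)=\sqrt u$. Since $\xi(x/t)$ commutes with $x$, equation \eqref{eq:stab} gives
\begin{equation}\label{eq:key}
F_x\big(g(x/t)\,g'\big)=F_x(g')\qquad\text{for all invertible }g' .
\end{equation}
In particular $\Psi_t(x)=F_x(g(x/t))$. The map $y\mapsto g(y)$ is continuous, so Lemma~\ref{lem:local} implies
\[
\lim_{\epsilon\to0}\limsup_{t\to\infty}\frac1t\ln\mu_t(B(\rho,\epsilon))\le\tr[\rho\,\cL^{g_0}(\id)]=\tr[\rho\,u^{-1}\cL(u)].
\]
Optimizing over $u$ bounds the left-hand side by $-J_\cL(\rho)$. By the support statement of Lemma~\ref{lem:tilt}, this bound also holds for $\rho\notin\cD$, and the measures $\mu_t$ are eventually supported in a fixed compact set. Covering the part of $\cl B$ in this compact set by finitely many such balls proves the upper bound.

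\subsection{The perturbed semigroup}\label{sec:perturbed}

Let $\boldsymbol\Pi=(\Pi_\alpha)$ be a resolution of the identity into orthogonal projections, and let $\rho=\sum_\alpha\lambda_\alpha\Pi_\alpha\in\cD$. Here the $\lambda_\alpha$ need not be distinct. Denote by $S(\boldsymbol\Pi,\lambda)$ the supremum of $-\tr[\rho u^{-1}\cL(u)]$ over $u=\sum_\alpha u_\alpha\Pi_\alpha>0$. It equals $J_\cL(\rho)$ if the $\lambda_\alpha$ are distinct. We have
\[
S(\boldsymbol\Pi,\lambda)=-\tr[\rho(G+G^*)]-\inf_u\sum_{\alpha,\beta}c_{\alpha\beta}\frac{u_\beta}{u_\alpha},\qquad c_{\alpha\beta}:=\lambda_\alpha\sum_j\|\Pi_\beta L_j\Pi_\alpha\|_2^2 .
\]
We need three facts about this problem.
\begin{itemize}
\item[(S1)] $S$ is upper semi-continuous in $(\boldsymbol\Pi,\lambda)$. Indeed, the infimum is non-decreasing and homogeneous in $c$, and $c'\ge(1-\epsilon)c$ entrywise for all non-negative $c'$ close enough to $c$.
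\item[(S2)] If $c_{\alpha\beta}>0$ for all $\alpha\ne\beta$, the infimum is attained, because the ratios $u_\beta/u_\alpha$ are bounded on sublevel sets.
\item[(S3)] Given $u$, let $\widetilde\cL:=(\cL^{\sqrt u})^\circ$. Then $u$ is optimal if and only if $\tr[\Pi_\beta\widetilde\cL^*(\rho)]=0$ for all $\beta$. Indeed, $\tr[\rho u^{-1}\cL(u)]$ is convex in $(\ln u_\alpha)$, and its derivative in $\ln u_\beta$ is
\[
\tr[\rho\,\cL^{\sqrt u}(\Pi_\beta)]-\tr[\rho\,\Pi_\beta\cL^{\sqrt u}(\id)]=\tr[\rho\,\widetilde\cL(\Pi_\beta)].
\]
\end{itemize}

Say that $L_1$ is not a multiple of $\id$. Call an orthonormal basis \emph{generic} if all off-diagonal entries of $L_1$ in this basis are non-zero. Each such entry is a real analytic function on the unitary group. It is not identically zero, since otherwise every vector would be an eigenvector of $L_1$. So generic bases are dense. Call a state \emph{generic} if it is faithful, has simple spectrum and has a generic eigenbasis.

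\begin{lemma}\label{lem:dense}
For every $\rho\in\cD$ and $\epsilon>0$, there is a generic state $\rho'\in B(\rho,\epsilon)$ with $J_\cL(\rho')\le J_\cL(\rho)+\epsilon$.
\end{lemma}

\begin{proof}
Rotate an eigenbasis of $\rho$ slightly to make it generic, and mix the resulting state with a small amount of $\id/d$. Both operations preserve multiplicities. By (S1), we obtain a faithful state $\rho_1\in B(\rho,\epsilon/2)$ with $J_\cL(\rho_1)\le J_\cL(\rho)+\epsilon/2$. For its spectral resolution $(\Pi_\beta)$, an optimal $u$ exists by (S2).

By (S3), each block $\Pi_\beta\widetilde\cL^*(\rho_1)\Pi_\beta$ is traceless. A traceless self-adjoint matrix has zero diagonal in the discrete Fourier transform of an eigenbasis. So $(\Pi_\beta)$ has a refinement into rank one projections for which the criterion (S3) still holds. The value of $S$ for this refinement is then $J_\cL(\rho_1)$. Finally, perturb the refinement to a generic basis and the eigenvalues to distinct ones, and use (S1) again.
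\end{proof}

\begin{lemma}\label{lem:driven}
Let $\rho$ be generic, let $u$ be optimal in \eqref{eq:J}, and let $\widetilde\cL=(\cL^{\sqrt u})^\circ$. There is $h\in\VV$ such that $\rho$ is the unique invariant state of the Lindbladian $\widetilde\cL_h$.
\end{lemma}

\begin{proof}
We work in the eigenbasis of $\rho$. By (S3), the matrix $\widetilde\cL^*(\rho)$ has zero diagonal. As $\rho$ has simple spectrum, the equation $i[h,\rho]=\widetilde\cL^*(\rho)$ has a solution $h\in\VV$. Then $\cM:=\widetilde\cL_h$ satisfies $\cM^*(\rho)=0$. Its jump operators are $M_j=u^{1/2}L_ju^{-1/2}$, and all off-diagonal entries of $M_1$ are non-zero.

Let $\cN=\ker\cM$ and $X\in\cN$. Then $X^*\in\cN$, and
\[
0=\tr[\rho\,\cM(X^*X)]=\sum_j\tr\big[\rho\,[M_j,X]^*[M_j,X]\big].
\]
So $X$ commutes with each $M_j$. The same holds for $X^*$, so $X$ commutes with each $M_j^*$, and then also with the Hamiltonian of $\cM$. Thus $\cN$ is the commutant of these operators. It is a $*$-algebra, and its diagonal elements are scalars because they commute with $M_1$.

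It follows that $\cN\rho$ and $\rho\cN$ lie in $\ker\cM^*$. By a dimension count both equal $\ker\cM^*$, so $\rho\cN\rho^{-1}=\cN$. Hence $\cN$ is spanned by non-zero matrices $X$ with $\rho X\rho^{-1}=\zeta X$ for some $\zeta>0$. For such $X$, the element $X^*X\in\cN$ commutes with $\rho$, so it is diagonal and therefore scalar. Thus $X$ is invertible, and taking determinants gives $\zeta=1$. Then $X$ itself is diagonal, hence scalar. We conclude that $\cN=\CC\,\id$.
\end{proof}

\subsection{The lower bound}\label{sec:lower}

We use two estimates, proved in Appendices~\ref{app:erg} and~\ref{app:small}. The first is a law of large numbers.

\begin{lemma}\label{lem:erg}
Let $\cL$ be a Lindbladian and $h\in\VV$, and assume that $\cL_h$ has a unique invariant state $\rho$. There is $C$ such that, for every $f\in C_c^\infty(\VV)$ supported in $\cl B(0,r)$ with $\|f\|=1$, and every matrix $\psi$ with $\|\psi\|_2=1$,
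\[
\Big(\int\Big\|\frac xt-\rho\Big\|_2^2\,\|\Psi_t[f](x)\psi\|_2^2\dd x\Big)^{1/2}\le\frac rt+C\Big(\frac1t+\int\min(1,\|p-h\|_2)\,|\hat f(p)|^2\dd p\Big)^{1/2}.
\]
\end{lemma}

The second is a standard form of propagation of smallness. Let $\Delta_s=\{z\in\CC^n:\max_a|z_a|\le s\}$.

\begin{lemma}\label{lem:small}
For $\eta\in(0,1]$ there are $C>0$ and $\theta\in(0,1)$, depending only on $n$ and $\eta$, such that every Hilbert space valued function $E$ holomorphic near $\Delta_2$ satisfies
\[
\sup_{\Delta_1}|E|^2\le C\Big(\int_{[-\eta,\eta]^n}|E|^2\Big)^\theta\Big(\sup_{\Delta_2}|E|^2\Big)^{1-\theta}.
\]
\end{lemma}

By Lemma~\ref{lem:dense}, it suffices to show that $\liminf_t\frac1t\ln\mu_t(O)\ge-J_\cL(\rho)$ for every generic $\rho$ and every neighbourhood $O$ of $\rho$. Take $u$, $\widetilde\cL$ and $h$ as in Lemma~\ref{lem:driven}, and define $g(y)$ and $g_0=\sqrt u$ as in Section~\ref{sec:upper}. Set
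\[
V=-\cL^{g_0}(\id),\qquad\widetilde\phi_t=e_V\phi_t,\qquad\widetilde\Psi_t=\Psi_t^{\widetilde\cL}[\widetilde\phi_t].
\]
Then $\tr[V\rho]=J_\cL(\rho)$, and by \eqref{eq:tilt},
\begin{equation}\label{eq:change}
F_x(g_0)=e^{-\tr[Vx]/2}\,g_0^{-1}\widetilde\Psi_t(x)\,g_0 .
\end{equation}

\paragraph{Step 1: the meter can supply the Hamiltonian $h$ at no exponential cost.}
The Fourier transform of $\widetilde\phi_t$ is $\hat\phi_t(p+iV/2)$. We claim that
\begin{equation}\label{eq:mom}
\int_{B(h,\eta)}|\hat\phi_t(p+iV/2)|^2\dd p\ge e^{-o(t)}\qquad\text{for every }\eta>0 .
\end{equation}
Let $b=1+\|h\|_2+\|V\|_2$ and $E(z)=\hat\phi_t(h+iV/2+bz)$. At some point of $\Delta_1$, this function takes the value $\hat\phi_t(0)\ge\hat\phi(0)>0$. Since $\phi_t\ge0$ is supported in a ball of radius $r_t$, we have $|E|\le e^{Cr_t}\hat\phi_t(0)$ on $\Delta_2$. By Lemma~\ref{lem:small}, the integral of $|E|^2$ over any fixed real cube centred at $0$ is at least $e^{-O(r_t)}$. This proves \eqref{eq:mom}.

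\paragraph{Step 2: the perturbed amplitude is not small near $t\rho$.}
We claim that, for every matrix $\psi\ne0$ and every $\epsilon>0$,
\begin{equation}\label{eq:typical}
\|\one_{tB(\rho,\epsilon)}\widetilde\Psi_t\psi\|^2\ge e^{-o(t)} .
\end{equation}
We filter the momentum in a way that moves the position only slightly. Let $\nu$ be the uniform probability measure on the unit ball of $\VV$, and let $\chi(p)=\int e^{-i\tr[px]}\nu(\mathrm dx)$. With $m=\lfloor\epsilon t/8\rfloor$, define
\[
\kappa_t(\mathrm dx)=e^{i\tr[hx]}\nu^{*m}(\mathrm dx),\qquad f_t=\kappa_t*\widetilde\phi_t,\qquad\text{so that}\quad\hat f_t(p)=\chi(p-h)^m\,\hat\phi_t(p+iV/2).
\]
Since $\chi$ is continuous and $\chi(0)=1$, the bound \eqref{eq:mom} with arbitrarily small $\eta$ gives $\|f_t\|\ge e^{-o(t)}$. On the other hand, $\sup_{\|p\|_2\ge\eta}|\chi(p)|<1$ for every $\eta>0$, and $\|\widetilde\phi_t\|\le e^{Cr_t}$. So the probability densities $|\hat f_t|^2/\|f_t\|^2$ concentrate at $h$.

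The function $f_t$ is supported in the ball of radius $m+r_t$. We apply Lemma~\ref{lem:erg} to $\widetilde\cL$ and $f_t/\|f_t\|$; its right-hand side is at most $\epsilon/8+o(1)$. By Chebyshev's inequality, for large $t$,
\[
\|\one_{tB(\rho,\epsilon/2)}\Psi_t^{\widetilde\cL}[f_t]\psi\|^2\ge\tfrac12\|f_t\|^2\|\psi\|_2^2 .
\]
Finally, $\Psi_t^{\widetilde\cL}[f_t]=\kappa_t*\widetilde\Psi_t$, and $|\kappa_t|$ is a probability measure supported in the ball of radius $\epsilon t/8$. By Minkowski's inequality, the left-hand side is at most $\|\one_{tB(\rho,\epsilon)}\widetilde\Psi_t\psi\|^2$. This proves \eqref{eq:typical}.

Taking $\psi=g_0\rho_0^{1/2}$ and using \eqref{eq:change}, we obtain
\begin{equation}\label{eq:Flower}
\liminf_{t\to\infty}\frac1t\ln\int_{tB(\rho,\epsilon)}\|F_x(g_0)\rho_0^{1/2}\|_2^2\dd x\ge-J_\cL(\rho)-\epsilon\|V\|_2 .
\end{equation}

\paragraph{Step 3: undoing the complex rotation.}
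In this step $\epsilon$ is small and the constants do not depend on it. Let $x=ty$ with $y\in B(\rho,\epsilon)$. We have $g(y)^{-1}g_0=\id+O(\epsilon)$. So there is a constant $b'$ such that $g(y)^{-1}g_0=e^{ib'\epsilon z_y}$ for some $z_y\in\Delta_1\subset\CC^n\simeq\cB(\cH)$. Consider the entire function
\[
E_x(z)=F_x(e^{ib'\epsilon z})\rho_0^{1/2}=F_x\big(g(y)e^{ib'\epsilon z}\big)\rho_0^{1/2},
\]
where the second equality is \eqref{eq:key}. It has three properties:
\begin{itemize}
\item $E_x(z_y)=F_x(g_0)\rho_0^{1/2}$.
\item For $z\in[-1,1]^n$, the matrix $U=e^{ib'\epsilon z}$ is unitary. By \eqref{eq:cov}, $E_x(z)=\Psi_t(U^*xU)\rho_0^{1/2}$. Moreover, $U^*yU\in B(\rho,C\epsilon)$.
\item For $z\in\Delta_2$, we have $\|g(y)e^{ib'\epsilon z}-g_0\|_2\le C\epsilon$.
\end{itemize}
Apply Lemma~\ref{lem:small} with $\eta=1$ to $E_x$, integrate over $x$, and use H\"older's inequality. Since $x\mapsto U^*xU$ preserves Lebesgue measure, we get
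\[
\int_{tB(\rho,\epsilon)}\|F_x(g_0)\rho_0^{1/2}\|_2^2\dd x\le C\,\mu_t\big(B(\rho,C\epsilon)\big)^\theta\Big(\int_{tB(\rho,C\epsilon)}\sup_{\|g-g_0\|_2\le C\epsilon}\|F_x(g)\|_2^2\dd x\Big)^{1-\theta}.
\]
The left-hand side is bounded below by \eqref{eq:Flower}. By Lemma~\ref{lem:local}, the last integral has exponential rate at most $-J_\cL(\rho)+C\epsilon$. For $\epsilon$ so small that $B(\rho,C\epsilon)\subset O$, it follows that
\[
\liminf_{t\to\infty}\frac1t\ln\mu_t(O)\ge-J_\cL(\rho)-\frac{C\epsilon}\theta .
\]
The exponent $\theta$ does not depend on $\epsilon$. Letting $\epsilon\to0$ completes the proof of Theorem~\ref{thm:main}.\qed

\section{The statistical meaning of functional inequalities}\label{sec:LSI}

Let $D(\rho\|\sigma)=\tr[\rho(\ln\rho-\ln\sigma)]$. We first recall the quantum Sanov theorem \cite{Sanov}. Given a non-empty set $\mathcal S\subset\cD$, consider sequences of projections $T_N$ on $\cH^{\otimes N}$ such that $\tr[\rho^{\otimes N}T_N]\to1$ for every $\rho\in\mathcal S$. The best achievable exponential decay rate of $\tr[\sigma^{\otimes N}T_N]$ is $\inf_{\rho\in\mathcal S}D(\rho\|\sigma)$.

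The event $\{W\le w_t,\ R_t\in B\}$ is a temporal counterpart of $T_N$. Like the optimal $T_N$, it depends on $\sigma$ and on the set to be tested, but it requires no other knowledge of $\cL$.

\begin{corollary}\label{cor:LSI}
Let $\cL$ be primitive and KMS symmetric, let $\rho_0$ be faithful, and let $0\le w_t=o(t)$. For $\alpha>0$, the following are equivalent.
\begin{itemize}
\item[(a)] The logarithmic Sobolev inequality \eqref{eq:LSI} holds with constant $\alpha$.
\item[(b)] For every closed invariant set $B\subset\VV$,
\[
\limsup_{t\to\infty}\frac1t\ln\PP_{\rho_0}(W\le w_t,\ R_t\in B)\le-\inf_{\rho\in B\cap\cD}\alpha D(\rho\|\sigma).
\]
\end{itemize}
If $\cL$ is GNS symmetric, the same equivalence holds with $B$ ranging over all closed sets and with $\alpha D(\cdot\|\sigma)$ replaced by any continuous function $\Theta$ on $\cD$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:KMS}(i) shows that (a) implies (b). Conversely, let $\rho\in\cD$ and let $B$ be the closed $\delta$-neighbourhood of its modular orbit. By (b) and Theorem~\ref{thm:KMS}(ii), $\inf_{B\cap\cD}\alpha D(\cdot\|\sigma)\le I_\cL(\rho)$. The function $D(\cdot\|\sigma)$ is uniformly continuous on $\cD$ and constant on the orbit, so letting $\delta\to0$ gives (a). In the GNS case, use Theorem~\ref{thm:KMS}(iii) and $B=\cl B(\rho,\delta)$.
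\end{proof}

To read the corollary as a statement about tests, take $r_t=t^{2/3}$ and $w_t=\sqrt t$. Let $B$ be the open $\delta$-neighbourhood of an invariant set of states. By Proposition~\ref{prop:gentle}, every primitive dynamics whose invariant state lies in $B$ passes the test $\{W\le w_t,\ R_t\in B\}$ with probability tending to one. As in the proof of Theorem~\ref{thm:KMS}, the set $B\cap\cD$ is dense in $\cl B\cap\cD$. So the KMS symmetric dynamics $\cL$ passes the test with probability $\exp(-t\inf_BI_\cL+o(t))$. The best test of the same set of states on $N$ copies of $\sigma$ errs with probability $\exp(-N\inf_{B\cap\cD}D(\cdot\|\sigma)+o(N))$.

The logarithmic Sobolev constant is therefore the largest $\alpha$ such that, for all these problems, running the meter on one system for a time $t$ is at least as good, on the exponential scale, as measuring $\alpha t$ independent equilibrium copies collectively. This is the interpretation asked for in \cite{BHR}. It concerns this particular temporal test, as the classical interpretation concerns the occupation time. We do not claim that the test is optimal among all ways of interacting with the system.

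The last statement of the corollary also covers the transportation-information inequality of \cite{BHR}. It corresponds to $\Theta=W_{1,\cL}(\cdot,\sigma)^2/(2C)$, where $W_{1,\cL}$ is the quantum Wasserstein distance used there. That inequality is thus equivalent to a deviation bound, in analogy with the classical result of \cite{GLWY}.

\section{Examples}\label{sec:ex}

\subsection{Classical chains}
Take the jump operators $\sqrt{q_{ab}}\,|b\rangle\langle a|$, where $q_{ab}$ are the rates of a Markov chain. For a diagonal state with distinct eigenvalues, $u$ ranges over all positive diagonal matrices in \eqref{eq:J}. So $J_\cL$ reduces to the classical functional \eqref{eq:DV}.

\subsection{Self-adjoint jump operators}
Let $\cL(X)=i[H,X]-\frac12\sum_j[L_j,[L_j,X]]$, with self-adjoint $L_j$ that are not all scalar. The Hamiltonian does not contribute to \eqref{eq:J}, because $u$ commutes with $\rho$. Lemma~\ref{lem:sym} gives
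\[
J_\cL(\rho)=\frac12\sum_j\big\|[L_j,\sqrt\rho\,]\big\|_2^2 .
\]
In particular, the Wigner--Yanase skew information \cite{WY} of $\rho$ with respect to a non-scalar observable is the rate function of the empirical state of a system dephased by that observable. No condition on the work is needed here.

\subsection{Depolarizing semigroup}
Let $\cL(X)=\tr[\sigma X]\id-X$ with $\sigma$ faithful. Then $-\tr[\rho u^{-1}\cL(u)]=1-\tr[\rho u^{-1}]\tr[\sigma u]$. If $\Pi_\alpha$ are the spectral projections of $\rho$, the Cauchy--Schwarz inequality and \eqref{eq:I} give
\[
J_\cL(\rho)=1-\Big(\sum_\alpha\sqrt{\tr[\Pi_\alpha\rho]\tr[\Pi_\alpha\sigma]}\Big)^2,\qquad I_\cL(\rho)=1-\big(\tr[\sqrt\rho\sqrt\sigma\,]\big)^2 .
\]
For a qubit, let $\mathbf b$ and $\mathbf s\ne0$ be the Bloch vectors of $\rho$ and $\sigma$. Then $J_\cL$ vanishes exactly on the sphere $|\mathbf b|^2=\mathbf b\cdot\mathbf s$, so it is not convex. This reflects Step 1 of Section~\ref{sec:lower}: with a probability that is not exponentially small, the meter acts as a drive and stabilizes another state. By contrast, $I_\cL$ vanishes only at $\sigma$. The condition on the work therefore cannot be removed from Theorem~\ref{thm:KMS} or Corollary~\ref{cor:LSI}.

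\appendix

\section{Ergodic estimates}\label{app:erg}

\begin{proof}[Proof of Lemma~\ref{lem:erg}]
Fix an index $a$. Put $x_a=\tr[A_ax]$, $\rho_a=\tr[A_a\rho]$ and $\bar A=A_a-\rho_a\id$, and let $Z(p)=\frac{\mathrm d}{\mathrm ds}\Xi_t(p+s\bar A)|_{s=0}$. Since $\Xi_t(p+c\,\id)=e^{-ict}\Xi_t(p)$, the Fourier transform of $(x_a-t\rho_a)\Psi_t[f]$ is
\[
\widehat{x_af}\;\Xi_t+i\hat f\,Z .
\]
As $\Xi_t(p)$ is an isometry, the first terms, applied to $\psi$, have total squared norm $\sum_a\|x_af\|^2\le r^2$. For the second terms, differentiating \eqref{eq:Dyson} in both momenta gives
\[
Z(p)^*Z(p)=\int_0^te^{s\cL_p}\Big(\Big\{\bar A,\int_0^{t-s}e^{s'\cL_p}(\bar A)\dd s'\Big\}\Big)\dd s .
\]
The maps $e^{s\cL_p}$ are contractions for $\|\cdot\|_\infty$, so the inner integral has norm at most $Ct$. Moreover, the range of $\cL_h$ consists of all matrices with zero mean in $\rho$. Hence $\bar A=\cL_h(Y)=\cL_p(Y)-i[p-h,Y]$ for some fixed $Y$, and the inner integral also has norm at most $2\|Y\|_\infty(1+t\|p-h\|_2)$. Therefore
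\[
\|Z(p)\|_\infty^2\le C\big(t+t^2\min(1,\|p-h\|_2)\big).
\]
The claim follows from Plancherel's theorem and the triangle inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gentle}]
By scaling, $\int\|p\|_2^\ell\,|\hat\phi_t(p)|^2\dd p\le Cr_t^{-\ell}$ for $\ell=1,2$. Item (a) then follows from Lemma~\ref{lem:erg} with $h=0$.

For (b), let $\bar p=p-\tr[\sigma'p]\id$, and write $\bar p=\cL(Y)$ with $\|Y\|_\infty\le C\|p\|_2$. A direct computation gives $\cL_{0,\bar p}(\id+iY)=Y\bar p$. By \eqref{eq:Dyson}, the maps $e^{s\cL_{0,\bar p}}$ are contractions. Hence
\[
\|\Xi_t(\bar p)-\Xi_t(0)\|_\infty^2\le2\|e^{t\cL_{0,\bar p}}(\id)-\id\|_\infty\le4\|Y\|_\infty+2t\|Y\bar p\|_\infty\le C(\|p\|_2+t\|p\|_2^2).
\]
The Fourier transform of the difference in (b) is $e^{-it\tr[\sigma'p]}\hat\phi_t(p)(\Xi_t(\bar p)-\Xi_t(0))$, so (b) follows by integration.

For (c), note that $W$ is a first order differential operator with coefficients linear in $x$. By Lemma~\ref{lem:tilt}, $\|x\|_2\le t+r_t$ on the support of $\Psi_t$. By Plancherel's theorem, $\|\nabla\Psi_t\|=\sqrt d\,\|\nabla\phi_t\|\le C/r_t$. Together these give (c).
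\end{proof}

\section{Propagation of smallness}\label{app:small}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
By homogeneity, assume that $\sup_{\Delta_2}|E|=1$. Let $m=\sup_{[-\eta,\eta]^n}|E|$.

Consider first a holomorphic function of one variable that is bounded by $1$ on $\{|z|\le2\}$ and by $m'\le1$ on $[-\eta,\eta]$. The logarithm of its norm is subharmonic. By the two-constants theorem \cite[Section 4.3]{Ransford}, the function is bounded by $(m')^\gamma$ on $\{|z|\le1\}$. Here $\gamma\in(0,1]$ is the minimum over the closed unit disc of the harmonic measure of the slit $[-\eta,\eta]$ in the disc of radius $2$. Applying this to one variable after another gives $\sup_{\Delta_1}|E|\le m^{\gamma^n}$.

By Cauchy's estimate, the partial derivatives of $E$ are bounded by $1$ on $\Delta_1$. So $|E|\ge m/2$ on a subcube of $[-\eta,\eta]^n$ of side $\eta m/(2n)$, and therefore $m^{n+2}\le C\int_{[-\eta,\eta]^n}|E|^2$. The lemma follows with $\theta=2\gamma^n/(n+2)$.
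\end{proof}

\begin{thebibliography}{99}
\bibitem{AV} Y.~Aharonov and L.~Vaidman. Measurement of the Schr\"odinger wave of a single particle. \emph{Phys. Lett. A} 178, 38--42, 1993.
\bibitem{BHR} T.~Benoist, L.~H\"anggli and C.~Rouz\'e. Deviation bounds and concentration inequalities for quantum noises. \emph{Quantum} 6, 772, 2022.
\bibitem{Sanov} I.~Bjelakovi\'c, J.-D.~Deuschel, T.~Kr\"uger, R.~Seiler, Ra.~Siegmund-Schultze and A.~Szko{\l}a. A quantum version of Sanov's theorem. \emph{Commun. Math. Phys.} 260, 659--671, 2005.
\bibitem{BCV} A.~Botero, M.~Christandl and P.~Vrana. Large deviation principle for moment map estimation. \emph{Electron. J. Probab.} 26, 2021.
\bibitem{CM} E.~A.~Carlen and J.~Maas. Gradient flow and entropy inequalities for quantum Markov semigroups with detailed balance. \emph{J. Funct. Anal.} 273, 1810--1869, 2017.
\bibitem{CJG} F.~Carollo, J.~P.~Garrahan and R.~L.~Jack. Large deviations at level 2.5 for Markovian open quantum systems: quantum jumps and quantum state diffusion. arXiv:2101.04138, 2021.
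\bibitem{CJWW} C.~Cedzich, A.~Joye, A.~H.~Werner and R.~F.~Werner. Exponential tail estimates for quantum lattice dynamics. arXiv:2408.02108, 2024.
\bibitem{Crooks} G.~E.~Crooks. Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences. \emph{Phys. Rev. E} 60, 2721--2726, 1999.
\bibitem{DV} M.~D.~Donsker and S.~R.~S.~Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. \emph{Comm. Pure Appl. Math.} 28, 1--47, 1975.
\bibitem{GL} J.~P.~Garrahan and I.~Lesanovsky. Thermodynamics of quantum jump trajectories. \emph{Phys. Rev. Lett.} 104, 160601, 2010.
\bibitem{GGG} F.~Girotti, J.~P.~Garrahan and M.~Gu\c{t}\u{a}. Concentration inequalities for output statistics of quantum Markov processes. arXiv:2206.14223, 2022.
\bibitem{GLWY} A.~Guillin, C.~L\'eonard, L.~Wu and N.~Yao. Transportation-information inequalities for Markov processes. \emph{Probab. Theory Relat. Fields} 144, 669--695, 2009.
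\bibitem{vHG} M.~van Horssen and M.~Gu\c{t}\u{a}. Sanov and central limit theorems for output statistics of quantum Markov chains. \emph{J. Math. Phys.} 56, 022109, 2015.
\bibitem{HP} R.~L.~Hudson and K.~R.~Parthasarathy. Quantum Ito's formula and stochastic evolutions. \emph{Commun. Math. Phys.} 93, 301--323, 1984.
\bibitem{JPW} V.~Jak\v{s}i\'c, C.-A.~Pillet and M.~Westrich. Entropic fluctuations of quantum dynamical semigroups. \emph{J. Stat. Phys.} 154, 153--187, 2014.
\bibitem{Keyl} M.~Keyl. Quantum state estimation and large deviations. \emph{Rev. Math. Phys.} 18, 19--60, 2006.
\bibitem{NK} Yu.~V.~Nazarov and M.~Kindermann. Full counting statistics of a general quantum mechanical variable. \emph{Eur. Phys. J. B} 35, 413--420, 2003.
\bibitem{OZ} R.~Olkiewicz and B.~Zegarli\'nski. Hypercontractivity in noncommutative $L_p$ spaces. \emph{J. Funct. Anal.} 161, 246--285, 1999.
\bibitem{Ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
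\bibitem{WY} E.~P.~Wigner and M.~M.~Yanase. Information contents of distributions. \emph{Proc. Natl. Acad. Sci. USA} 49, 910--918, 1963.
\bibitem{ZG} D.-J.~Zhang and J.~Gong. Dissipative adiabatic measurements: beating the quantum Cram\'er--Rao bound. \emph{Phys. Rev. Research} 2, 023418, 2020.
\end{thebibliography}

\end{document}
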